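# Latent Dimension and the Computational Limit of Seedless Matched Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy copy of a small template can be identified inside a much larger network by exhaustive search, but efficient matched filters have relied on seeds. We ask how small a template can be found in polynomial time, without seeds, in a random dot product graph. The answer depends on the dimension $\delta$ of the latent position distribution. At any fixed positive edge correlation, we recover a randomly placed template on $m$ vertices exactly, in polynomial time, inside a network on $n=O(m^{1+\delta/2})$ vertices. For $\delta\ge2$ this is optimal up to a polylogarithmic factor under the partite planted clique conjecture. We also treat the max-angle templates of Sussman, Park, Priebe and Lyzinski. In the plane these can be found at size $n^{1/3}$, whereas the threshold for random templates is $n^{1/2}$.

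## 1 Introduction

Analysts often have a template, such as a circuit from one brain hemisphere or a pattern of social activity, and wish to locate a noisy version of it in a large network. Sussman, Park, Priebe and Lyzinski [1] approach this by centering and padding the template and then applying graph matching. They prove that the global optimum of the resulting program is correct even for templates of roughly logarithmic size. To search for that optimum they depend on seeds, meaning vertices whose partners are known in advance.

In a homogeneous network, some such help seems unavoidable: the seedless problem is conjectured to be hard for all templates with at most $n^{1-\epsilon}$ vertices [2, 3]. However, [1] also experiments with random dot product graphs, in which every vertex has its own latent position. There the low-rank part of the adjacency matrix is subtracted to imitate an oracle, and templates with extreme latent positions turn out to be much easier to find than random ones. This suggests a question. *How far can latent positions replace seeds, and what is the smallest template that they allow an efficient algorithm to find?*

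A rough count indicates the answer. The edges of a template with $m$ vertices locate each latent position to within about $m^{-1/2}$. If the positions fill a set of dimension $\delta$, each template vertex is left with about $L=nm^{-\delta/2}$ possible partners. Choosing among them resembles finding a clique with one vertex in each of $m$ parts of size $L$, which is believed to be tractable only for $L=O(m)$. The predicted threshold is therefore
$$m\asymp n^{2/(2+\delta)}.$$

We give an algorithm that reaches this threshold for every $\delta$, and a matching reduction for $\delta\ge2$. For the algorithm, the difficulty is that the candidate lists overlap and are computed from the graphs being matched. For the reduction, the difficulty is that the template must depend on the exact latent positions of vertices that the reduction cannot identify.

## 2 Background for Seedless Matching

Write $[n]=\{1,\dots,n\}$. We write $A[U,V]$ for a submatrix and $A[U]=A[U,U]$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Leading eigenvectors are those whose eigenvalues are largest in absolute value. Throughout, $m\to\infty$ and $m\le n\le m^{O(1)}$, and "whp" means with probability tending to one. The positive constants $c,C$ depend only on the fixed parameters and may change between lines. Real arithmetic is treated as exact.

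### 2.1 Contrasts with Homogeneous Subgraph Matching

The guarantees in [1] concern global optima. For noiseless Erdős–Rényi graphs, Shiu, Cheng and Wang [4] determine the sharp information-theoretic limit. On the computational side, Abram et al. [2] conjecture that a random induced subgraph of $G(n,1/2)$ cannot be detected efficiently when $m\le n^{1-\epsilon}$. Bogdanov, Jones, Rosen and Zadik [3] prove this for low-degree polynomials. In our terms these results concern $\delta=0$.

### 2.2 Graph Matching Algorithms

For graphs of equal order, seedless polynomial-time algorithms at constant correlation are known for Erdős–Rényi graphs [5, 6] and random geometric graphs [7]. Spectral embeddings have been used to register low-rank graphs without seeds [8], and to divide a seeded problem into smaller ones [9]. By the count above, an embedding alone should single out partners only for $n\lesssim m^{\delta/2}$, which is a factor $m$ short of our range. We know of no earlier polynomial-time guarantee for exact seedless recovery of a polynomially smaller noisy template in these models, and no earlier computational lower bound that depends on the latent dimension.

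Our algorithm borrows the guessing of a few seeds from Alon, Krivelevich and Sudakov [10], and repeated filtering on fresh vertices from Dekel, Gurel-Gurevich and Peres [11]. Ding and Li [6] introduced the iterative amplification of a bounded number of seeds to graph matching.

### 2.3 Statistical Models

Fix $\alpha\in(0,1/2]$, $\rho\in(0,1]$, and a distribution $F$ on $\mathbb R^d$ with support $\mathcal X$ and nonsingular second moment matrix. As in the recovery theorems of [1], edge probabilities are bounded away from zero and one:
$$x^Ty\in[\alpha,1-\alpha]\qquad\text{for all }x,y\in\mathcal X.$$
We call $F$ *$\delta$-regular* if every ball of radius $r\le1$ centered in $\mathcal X$ has mass between $cr^\delta$ and $Cr^\delta$.

**Definition 1 (Correlated random dot product graphs).** Let $Y_1,\dots,Y_n$ be i.i.d. from $F$, let $\sigma:[m]\to[n]$ be injective, and put $X_u=Y_{\sigma(u)}$. Given these, the template $A$ and the network $B$ are simple graphs with
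$$A_{uv}\sim\mathrm{Bernoulli}(X_u^TX_v),\qquad B_{ij}\sim\mathrm{Bernoulli}(Y_i^TY_j).$$
The edges are independent, except that $A_{uv}$ and $B_{\sigma(u)\sigma(v)}$ have correlation $\rho$. We consider the two designs of [1].

* In the *random design*, $\sigma$ is uniform and independent of $Y$.
* In the *max-angle design*, $\sigma$ lists in random order the $m<n$ vertices whose positions have the smallest values of $x_d/\|x\|$. Here we assume that $d\ge2$, that $F$ has a bounded density supported in $\{x_d\ge0\}$, and that this density is bounded below on some half-ball centered on the hyperplane $\{x_d=0\}$.

The task is to recover $\sigma$ from $(A,B)$. We call $(u,\sigma(u))$ a *true pair*. Our lower bound uses the following assumption.

**Conjecture 2 (Partite planted clique at density $q$).** Let $L\le m^{O(1)}$ and $L/m\to\infty$. Divide $mL$ vertices into $m$ known parts of size $L$. No randomized polynomial-time test has advantage bounded away from zero in distinguishing $G(mL,q)$ from the same graph with a clique added on one uniformly chosen vertex from each part.

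The condition $L/m\to\infty$ says that the clique size is $o(\sqrt{mL})$. Brennan and Bresler [12] state the conjecture with $q=1/2$. The use of other constant densities in planted clique assumptions follows [13].

## 3 Screening and Centering

Each adjacency matrix splits into a low-rank part and a residual. The low-rank padding scheme of [1] matches the residuals. We use both parts: the low-rank part screens the possible pairs, and the residual scores those that remain.

### 3.1 Theory

The proofs are in Appendix B. We begin with the negative result.

**Theorem 3.** *Suppose that $F$ is $\delta$-regular with $\delta\ge2$ and can be sampled in polynomial time. Assume Conjecture 2 for some constant $0<q\le\alpha/(\alpha+\rho(1-\alpha))$. In the random design, suppose that*
$$n\ge m^{1+\delta/2}(\log m)^{\delta+3}.$$
*Then, for every $\epsilon>0$, no randomized polynomial-time algorithm matches $\epsilon m$ vertices correctly with probability at least $\epsilon$ for all large $m$. This holds even if the algorithm is given $Y_1,\dots,Y_n$.*

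The density $q=1/2$ is allowed when $\rho\le\alpha/(1-\alpha)$. The density $q=\alpha$ covers every $\rho$, including the noiseless case.

The next theorem shows that the exponent $1+\delta/2$ is attained.

**Theorem 4.** *Suppose that $F$ is $\delta$-regular with $\delta\ge0$. In the random design, Algorithm 1 outputs $\sigma$ whp, in time*
$$n^{O(\log(2+n/m^{1+\delta/2}))}.$$
*In particular, exact recovery takes polynomial time whenever $m=\Omega(n^{2/(2+\delta)})$.*

The running time is always at most quasipolynomial, so the obstacle in Theorem 3 is purely computational. The threshold exponent depends on the intrinsic dimension $\delta$, and not on the rank $d$ or the correlation $\rho$.

Finally, extreme templates can be found at smaller sizes.

**Theorem 5.** *In the max-angle design, Algorithm 1 outputs $\sigma$ whp, in time $n^{O(\log(2+n/m^{d+1}))}$. In particular, exact recovery takes polynomial time whenever $m=\Omega(n^{1/(d+1)})$.*

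The gain arises because positions in the large network can be estimated to accuracy $n^{-1/2}$. Only $O(m+\sqrt n)$ vertices can then be mistaken for extreme ones, and $d-1$ dimensions remain for screening.

**Remark 6.** Theorem 3 allows the algorithm to center $B$ by its exact mean. If the $X_u$ were also revealed, the problem would be trivial, because $X_u=Y_{\sigma(u)}$. The hardness therefore comes entirely from uncertainty about the template's own positions.

### 3.2 Computation

Put $(n_*,\delta_*)=(n,\delta)$ in the random design and $(n_*,\delta_*)=(m+\sqrt n,\,d-1)$ in the max-angle design. Let $\kappa=2+n_*/m^{1+\delta_*/2}$. For large constants $C_1,C_2,C_3$, chosen in that order, set
$$p_k=2^{-k-1},\qquad \theta_k=2^{k-1}\sqrt{C_3\log\kappa},\qquad \ell_k=\frac{mp_k^4}{(8C_1\theta_k)^2},$$
$$s=\lceil C_1^2\theta_1^2\rceil,\qquad K=1+\lceil\log_2\log n\rceil .$$
We identify a set of vertex pairs with its zero-one matrix.

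The last two steps use a leave-one-out form of rank-$d$ centering. Let $\Pi^{(u)}$ project onto the $d$ leading eigenvectors of $A$ with vertex $u$ deleted. Let row $u$ of $\widetilde A$ have off-diagonal part $(I-\Pi^{(u)})A[[m]\setminus\{u\},u]$. For any map $\tau:[m]\to[n]$, not necessarily injective, define
$$\nabla_\tau(u,i)=\sum_{v\ne u}\widetilde A_{uv}B_{i\tau(v)}.$$

**Algorithm 1 (Screened matched filter).**

1. Give each vertex of each graph an independent label, equal to $k\ge0$ with probability $p_k$. Let $U_k\subset[m]$ and $V_k\subset[n]$ be the label classes.
2. Let $\Phi$ and $\Phi'$ hold the $d$ leading orthonormal eigenvectors of $A[U_0]$ and $B[V_0]$. Embed the other vertices out of sample (compare [14]) by
$$\hat x_u=\Phi^TA[U_0,u]/\sqrt{|U_0|},\qquad \hat y_i=\Phi'^TB[V_0,i]/\sqrt{|V_0|}.$$
3. Enumerate all guesses $(Q,\beta,S_1)$. The entries of $Q\in\mathbb R^{d\times d}$ and $\beta\in\mathbb R^d$ are multiples of $1/n$ in $[-C_2,C_2]$, and $S_1\subset U_1\times V_1$ has $s$ elements. For each guess, do the following.
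   * In the max-angle design, call $i$ *eligible* if $|\beta^T\hat y_i|\le C_2(m/n+n^{-1/2})$. In the random design, every $i$ is eligible. A pair $(u,i)$ *passes the screen* if $i$ is eligible and $\|\hat x_u-Q\hat y_i\|\le C_2/\sqrt m$.
   * For $k=1,\dots,K$, let $\Pi_k,\Pi_k'$ project onto the $d$ leading eigenvectors of $A[U_k],B[V_k]$. For $i\in V_{k+1}$ put
   $$g_i=(I-\Pi_k)S_k(I-\Pi_k')B[V_k,i].$$
   The *list* of $u\in U_{k+1}$ consists of the $i\in V_{k+1}$ such that $(u,i)$ passes the screen and $A[u,U_k]\,g_i\ge\theta_k\|g_i\|>0$. Discard all lists longer than $\ell_{k+1}$, and let $S_{k+1}$ consist of the pairs in the remaining lists.
   * Record a map $\tau$ that sends each $u$ to one of its partners in $S_{K+1}$, or to an arbitrary vertex if it has none.
4. Keep the recorded map that maximizes $\sum_u\nabla_\tau(u,\tau(u))$.
5. Twice, replace $\tau$ by $u\mapsto\arg\max_i\nabla_\tau(u,i)$. Output the result.

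There are $n^{O(d^2+s)}=n^{O(\log\kappa)}$ guesses, and each takes polynomial time. This gives the running times in Theorems 4 and 5.

## 4 Examples

### 4.1 Blockmodels

The table lists consequences for the random design. Block matrices are assumed positive definite. Degree parameters and membership vectors are assumed to have densities bounded above and below, on an interval and on the simplex respectively.

| Model | $\delta$ | Polynomial time for $m\gtrsim$ | Matched by Theorem 3 |
|---|---|---|---|
| Stochastic blockmodel | $0$ | $n$ | no |
| Degree-corrected blockmodel | $1$ | $n^{2/3}$ | no |
| Mixed membership, $b\ge3$ blocks | $b-1$ | $n^{2/(b+1)}$ | yes |
| Uniform on a convex body in $\mathbb R^d$, $d\ge2$ | $d$ | $n^{2/(d+2)}$ | yes |

### 4.2 Random and Max-Angle Templates in the Plane

The simulations in [1] draw positions uniformly from a triangle. To keep the edge probabilities away from zero and one, we trim it to
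$$\{x:\ x_1\ge a,\ x_2\ge0,\ x_1+x_2\le1-a\},\qquad 0<a<1/2.$$
The uniform distribution on this set is 2-regular, with $\alpha=a^2$. Our max-angle design is that of [1] with the two coordinates exchanged. Theorems 3–5 give the following separation.

**Corollary 7.** *In this model let $m=\lceil n^\gamma\rceil$, where $0<\gamma<1$. A max-angle template can be recovered exactly in polynomial time for $\gamma\ge1/3$, and a random template for $\gamma\ge1/2$. Under Conjecture 2 with $q=a^2$, no positive fraction of a random template can be recovered in polynomial time for $\gamma<1/2$.*

## 5 Discussion

In [1], heterogeneity is mainly a source of bias, which centering removes. Our results show that it also determines how large a network can be searched efficiently. Each latent dimension extends the guaranteed range by a factor $\sqrt m$, and for $\delta\ge2$ this range is conditionally optimal.

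Several questions remain. We do not prove matching lower bounds for $\delta<2$ or for the max-angle design. For $\delta<2$, many template vertices share the same candidates, whereas our reduction needs disjoint candidate sets. We also do not treat edge probabilities that approach zero, as they do in the untrimmed triangle. Finally, the polynomial in Algorithm 1 has large degree, and we make no claim about its performance at the sizes simulated in [1].

## Appendix A: Auxiliary Results

The first proposition shows that rank-$d$ centering leaves a bounded bias, even when the positions lie in a thin slab.

**Proposition 8.** *Let $A$ be a random dot product graph on $U$ whose i.i.d. positions in $\mathcal X$ form the rows of $X_U$. Suppose that an invertible diagonal matrix $D$ satisfies $\|D^{-1}X_v\|\le2$ and $\mathbb E X_vX_v^T\succeq cD^2$. Let $\Pi$ project onto the $d$ leading eigenvectors of $A$. With probability at least $1-Ce^{-c|U|}$, for all $x\in\mathbb R^d$,*
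$$\|X_Ux\|\ge c\sqrt{|U|}\,\|Dx\|,\qquad \|(I-\Pi)X_Ux\|\le C\|D^{-1}x\|.$$

*Proof.* Hoeffding's inequality, applied to the entries of $D^{-1}X_U^TX_UD^{-1}$, gives $X_U^TX_U\succeq c|U|D^2$. This is the first bound.

A symmetric $N\times N$ matrix with independent, centered, bounded entries on and above the diagonal has norm at most $C\sqrt N$ with probability at least $1-4e^{-N}$ [15, Corollary 4.4.8]. Hence $\|A-X_UX_U^T\|\le C\sqrt{|U|}$. Since $\Pi A$ is a best rank-$d$ approximation of $A$, the same bound holds for $\|(I-\Pi)A\|$. Therefore $\|(I-\Pi)X_UX_U^T\|\le2C\sqrt{|U|}$.

Finally, $X_Ux=X_UX_U^Tw$ for $w=X_U(X_U^TX_U)^{-1}x$, and $\|w\|\le C\|D^{-1}x\|/\sqrt{|U|}$. ∎

The next proposition controls the scores.

**Proposition 9.** *Let $a\in\{0,1\}^U$ and $b\in\{0,1\}^V$ have independent entries, except that $a_v$ and $b_{\sigma(v)}$ have covariance at least $c_0>0$ whenever $\sigma(v)\in V$. Let $\Pi,\Pi'$ be fixed rank-$d$ orthogonal projections with $\|(I-\Pi)\mathbb Ea\|\le C$ and $\|(I-\Pi')\mathbb Eb\|\le C$. There is a constant $C_1$ such that the following hold for $\theta\ge C_1$.*

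*(i) If $g$ is a fixed unit vector with $\Pi g=0$, then $\mathbb P[a^Tg\ge\theta]\le e^{-\theta^2}$.*

*(ii) If a nonempty set $S\subset U\times V$ contains $t\ge C_1\theta\sqrt{|S|}$ true pairs and $M=(I-\Pi)S(I-\Pi')$, then*
$$\mathbb P[a^TMb\ge\theta\|Mb\|>0]\ge3/4.$$

*Proof.* In (i), $|\mathbb Ea^Tg|\le C$, so Hoeffding's inequality gives the bound $e^{-2(\theta-C)^2}\le e^{-\theta^2}$.

For (ii), put $N=|S|$, $\xi=a-\mathbb Ea$, $\zeta=b-\mathbb Eb$, $e=(I-\Pi)\mathbb Ea$ and $e'=(I-\Pi')\mathbb Eb$. Then
$$a^TMb=(e+\xi)^TM(e'+\zeta),\qquad \|M\|_F^2\le N,\qquad \mathbb E\|Mb\|^2\le CN.$$
The matrix $\Gamma=\mathbb E\xi\zeta^T$ has at most one nonzero entry in each row and column, so $\|\Gamma\|\le1$. Also, $S-M=\Pi S+(I-\Pi)S\Pi'$ has nuclear norm at most $2\sqrt{dN}$. Thus
$$\mathbb Ea^TMb=e^TMe'+\langle M,\Gamma\rangle\ge c_0t-C\sqrt N.$$

Each product $\xi_v\zeta_j$ is uncorrelated with all the other such products, except possibly $\xi_{\sigma^{-1}(j)}\zeta_{\sigma(v)}$. Hence $\mathrm{Var}(\xi^TM\zeta)\le2N$. The two linear terms also have variance at most $CN$. By the inequalities of Chebyshev and Markov, with probability at least $3/4$ we have both $a^TMb\ge c_0t-C\sqrt N$ and $\|Mb\|\le C\sqrt N$. This proves (ii) for large $C_1$. ∎

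The third proposition is used in the last two steps of the algorithm.

**Proposition 10.** *Condition on $Y$ and $\sigma$. Put $\Xi=A-\mathbb EA$ and $c_{uv}=\mathrm{Cov}(A_{uv},B_{\sigma(u)\sigma(v)})\ge\rho\alpha(1-\alpha)$. Fix $E\subset[m]$ and maps $\phi:E\to[n]$ and $\tau:[m]\to[n]$. The sum $\sum_{u\in E}\sum_{v\ne u}\Xi_{uv}B_{\phi(u)\tau(v)}$ has mean*
$$\sum_{u\in E:\,\phi(u)=\sigma(u)}\ \ \sum_{v\ne u:\,\tau(v)=\sigma(v)}c_{uv}+O(|E|).$$
*It is within $C\sqrt{|E|mx}$ of its mean with probability at least $1-12e^{-x}$.*

*Proof.* Attach the variable $A_{uv}$ to the pair $\{\sigma(u),\sigma(v)\}$, so that variables on distinct pairs of $[n]$ are independent. The $(u,v)$ term involves the pairs $e=\{\sigma(u),\sigma(v)\}$ and $e'=\{\phi(u),\tau(v)\}$, and vanishes if $\phi(u)=\tau(v)$. Its mean is $c_{uv}$ if $e=e'$ and zero otherwise. The reversed case, in which $\phi(u)=\sigma(v)$, occurs for at most one $v$ per $u$. This gives the mean.

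Hoeffding's inequality applies directly to the terms with $e=e'$, since each pair occurs at most twice. For the other terms, draw an arc from $e$ to $e'$. All outdegrees are at most two, so the underlying graph is 4-degenerate and has a proper 5-coloring. Fix a color and condition on the variables of all other pairs. The terms whose $e$ has that color then form a sum of at most $|E|m$ independent, centered variables bounded by two. Apply Hoeffding's inequality to each color. ∎

The last proposition is the key to the reduction. It says that all template positions can be redrawn *independently*, at nearly the scale $m^{-1/2}$, while the template is kept fixed.

Put $r=1/(\sqrt m\log m)$, and fix a partition of $\mathcal X$ into cells of positive mass and diameter at most $4r$. Let $X_1',\dots,X_m'$ be i.i.d. from $F$, and let $A$ be a random dot product graph with these positions. Let $\mathcal C_u$ be the cell containing $X_u'$. With $\psi_a(t)=a\log t+(1-a)\log(1-t)$, define
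$$w_u(x)=\exp\sum_{v\ne u}\big[\psi_{A_{uv}}(x^TX_v')-\psi_{A_{uv}}(X_u'^TX_v')\big],\qquad x\in\mathcal C_u.$$
Let $\nu_u$ be the probability measure on $\mathcal C_u$ proportional to $w_u\,dF$.

**Proposition 11.** *Whp, $1/2\le w_u\le2$ on $\mathcal C_u$ for all $u$. Moreover, if $X\sim\bigotimes_u\nu_u$ given $(X',A)$, then the laws of $(X,A)$ and $(X',A)$ are at total variation distance $o(1)$.*

*Proof.* Given $X'$, the vectors $\psi'_{A_{uv}}(X_u'^TX_v')X_v'$, for $v\ne u$, are independent, centered and bounded. Hoeffding's inequality and Taylor's theorem show that whp, uniformly in $u$ and $x$,
$$|\log w_u(x)|\le Cr\sqrt{m\log m}+Cmr^2=o(1).$$
Call this event $\mathcal E$. It is determined by $(X',A)$.

Now condition only on $A$ and the cells $\mathcal C_1,\dots,\mathcal C_m$, and let $\mu$ be the conditional law of $X'$. Starting from $X'$, run one sweep of the Gibbs sampler for $\mu$, and call the result $X''$. The states $Z^{(v)}=(X''_{\le v},X'_{>v})$ form a Markov chain, and each has law $\mu$. In particular, $(X'',A)$ has the same law as $(X',A)$. It remains to compare $X''$ with $X$.

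Fix a point $o_u$ in each $\mathcal C_u$, depending only on the cell. The law of $X_u''$ given the past is proportional to $e^{h_u}\,d\nu_u$, where
$$h_u(x)=\sum_{v<u}\big[\chi_v(X_v'')-\chi_v(X_v')\big],\qquad \chi_v(y)=\psi_{A_{uv}}(x^Ty)-\psi_{A_{uv}}(o_u^Ty).$$
The mixed second derivatives of $\psi_a(x^Ty)$ are bounded on the convex hull of $\mathcal X$. Hence $\chi_v$ varies by at most $Cr^2$ on $\mathcal C_v$, and $|h_u|\le Cmr^2\le1$.

To obtain cancellation in $h_u$, we use a forward–backward martingale decomposition in the manner of [16]. Fix $u$ and $x$. Given $(X''_{<v},X'_{>v})$, the variables $X_v'$ and $X_v''$ are i.i.d. Let $\bar\chi_v$ be the conditional mean of $\chi_v$ at either of them. By the Markov property,
$$\mathbb E[\chi_v(X_v'')\mid Z^{(0)},\dots,Z^{(v-1)}]=\bar\chi_v=\mathbb E[\chi_v(X_v')\mid Z^{(v)},\dots,Z^{(m)}].$$
So the terms $\chi_v(X_v'')-\bar\chi_v$ are martingale differences, and the terms $\chi_v(X_v')-\bar\chi_v$ are reverse martingale differences. All are bounded by $Cr^2$. It follows that $\mathbb Eh_u(x)^2\le Cmr^4$.

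If $|h|\le1$, the Kullback–Leibler divergence of the normalized measure $e^h\,d\nu$ from $\nu$ is at most its $\chi^2$ divergence, which is at most $C\int h^2\,d\nu$. On $\mathcal E$ we have $\nu_u\le4F(\cdot\mid\mathcal C_u)$. The chain rule therefore gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\mathrm{KL}\Big(\mathrm{Law}(X''\mid X',A)\,\Big\|\,\bigotimes_u\nu_u\Big)\Big]\le C\sum_u\mathbb E\int h_u^2\,dF(\cdot\mid\mathcal C_u)\le Cm^2r^4=o(1).$$
Pinsker's inequality completes the proof. ∎

## Appendix B: Proofs of Main Results

### Proof of Theorem 3

Let $r=1/(\sqrt m\log m)$ and $L=\lfloor nr^\delta/\log^2m\rfloor$. Then $L\ge m\log m-1$. We transform an instance $G$ of Conjecture 2 into a matching problem.

*Cells.* Draw $\lceil m^\delta\rceil$ points from $F$ and greedily select a maximal $r$-separated subset. By regularity, whp every point of $\mathcal X$ is within $2r$ of this subset. Its Voronoi cells in $\mathcal X$ then have diameter at most $4r$ and mass $\Theta(r^\delta)$. Fix such a partition.

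*The reduction.*

1. Sample $(X',A)$, and define $w_u$ and $\nu_u$ as in Proposition 11. Draw $X_u\sim\nu_u$ independently, by rejection sampling from $F$.
2. Draw $n-m$ further positions i.i.d. from $F$. If such a position $x$ lies in one of the cells $\mathcal C_u$, offer it to a uniformly chosen $u$ with that cell. This $u$ accepts it with probability $\min(1,w_u(x)/2)$.
3. For each $u$, assign $X_u$ and the first $L-1$ positions accepted by $u$, in uniformly random order, to the vertices of part $u$ of $G$. Give each remaining position a new vertex. There are now $n$ vertices, with positions $Y_i$.
4. Let $\lambda=Y_i^TY_j$. If $i$ and $j$ lie in different parts $u$ and $v$, put $\pi=\lambda+\rho(A_{uv}-\lambda)$ and draw
$$B_{ij}\sim\begin{cases}\mathrm{Bernoulli}(\pi),&G_{ij}=1,\\ \mathrm{Bernoulli}\big(\frac{\lambda-q\pi}{1-q}\big),&G_{ij}=0.\end{cases}$$
For all other pairs, draw $B_{ij}\sim\mathrm{Bernoulli}(\lambda)$. These draws are independent.
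5. Relabel the $n$ vertices uniformly at random and output $(A,B,Y)$.

The assumption on $q$ gives $q\pi\le\lambda$ and $q(1-\pi)\le1-\lambda$, so the probabilities in step 4 lie in $[0,1]$.

*The reduction succeeds whp.* Since $\delta\ge2$, each cell has mass at most $C/(m\log^2m)$. A union bound shows that whp no cell contains more than $\log m$ of the $X_u'$. Also $1/2\le w_u\le2$ whp. On these events, the number of positions accepted by $u$ is binomial with mean at least $cnr^\delta/\log m\ge cL\log m$. So whp every $u$ accepts at least $L-1$ positions. The rejection sampling also ends within a polynomial number of trials whp. We abort if either of these two steps fails.

*The output law in the planted case.* Condition on $(X',A)$, on which positions were accepted by which $u$, and on the positions not assigned to parts. The $L$ positions in part $u$ are then i.i.d. from $\nu_u$, independently across parts. Consequently, the vertices carrying $X_1,\dots,X_m$ form a uniform transversal of the parts, independent of $A$ and of the assigned positions. The planted clique has the same property. In computing the joint law of the output and the clique, we may therefore suppose that the clique vertex in part $u$ carries $X_u$. Call this vertex $\sigma(u)$.

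Given $(A,Y,\sigma)$, the entries of $B$ are independent. Outside the clique, averaging over $G_{ij}\sim\mathrm{Bernoulli}(q)$ gives $B_{ij}\sim\mathrm{Bernoulli}(\lambda)$. On the clique, $B_{\sigma(u)\sigma(v)}$ has mean $\lambda+\rho(A_{uv}-\lambda)$. This is exactly the conditional law in Definition 1.

The positions outside the clique are the $n-m$ samples of step 2, which are i.i.d. from $F$ and independent of $(X,A)$. By Proposition 11, the law of $(X,A)$ is within $o(1)$ of the required law. After step 5, $(A,B,Y,\sigma)$ is therefore within total variation distance $o(1)$ of the random design.

*The test.* Run the supposed matching algorithm to obtain a map $\tau$. From part $u$, select $\tau(u)$ if it lies in that part, and an arbitrary vertex otherwise. Declare that a clique is present if the selected vertices span more than $q\binom m2+m^{7/4}$ edges of $G$.

A fixed transversal containing $j$ clique vertices spans $q\binom m2+(1-q)\binom j2$ edges in expectation, with $j=0$ in the null case. By Hoeffding's inequality and a union bound, whp all $L^m$ transversals are within $Cm^{3/2}\sqrt{\log L}$ of their expectations. The test thus declares a clique with probability $o(1)$ in the null case, and at least $\epsilon-o(1)$ in the planted case. This contradicts Conjecture 2. ∎

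### Proof of Theorems 4 and 5

*Step 1: the positions.* Condition on $\sigma$ and on the positions outside its image. In the random design, the $X_u$ are i.i.d. from $F$, and we put $D=I$.

In the max-angle design, let $T$ be the smallest value of $x_d/\|x\|$ outside the image of $\sigma$, and put $D=\mathrm{diag}(1,\dots,1,T)$. The $X_u$ are then i.i.d. from $F$ conditioned on $x_d/\|x\|<T$. Since $\sqrt\alpha\le\|x\|\le1$ on $\mathcal X$, the half-ball assumption gives $F(x_d/\|x\|<t)\ge ct$ for $t\le1$. Hence $T\le Cm/n$ whp. Moreover, $D^{-1}X_u$ has norm at most 2 and density at most $C$, which implies $\mathbb EX_uX_u^T\succeq cD^2$.

So Proposition 8 applies to the template with this $D$. It also applies unconditionally to $B$, with $D=I$. Let
$$W_k=\{u\in U_k:\sigma(u)\in V_k\}.$$
Whp, for all $k\le K+1$, we have $|U_k|\ge mp_k/2$, $|V_k|\ge np_k/2$ and $|W_k|\ge mp_k^2/2$, and the conclusions of Proposition 8 hold for $A[U_k]$ and $B[V_k]$. Here we use $p_{K+1}\ge c/\log n$.

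*Step 2: fresh randomness.* For $1\le k\le K$, let $\mathcal F_k$ be generated by $\sigma$, the labels, and all positions and edges that involve neither $W_{k+1}$ in $A$ nor $\sigma(W_{k+1})$ in $B$. For $u\in W_{k+1}$, put
$$\omega_u=\big(X_u,\ A[U_0\cup U_k,u],\ B[V_0\cup V_k,\sigma(u)]\big).$$
The set $\sigma(U_0\cup U_k)\cup V_0\cup V_k$ is disjoint from $\sigma(W_{k+1})$. Given $\mathcal F_k$, the $\omega_u$ are therefore independent. The position $X_u$ has the law in Step 1, and its edges follow Definition 1. The events from Step 1 that are used in round $k$ belong to $\mathcal F_k$.

*Step 3: the correct guess.* Put $H=\Phi^TX_{U_0}/\sqrt{|U_0|}$ and $H'=\Phi'^TY_{V_0}/\sqrt{|V_0|}$. Both have norm at most one. Proposition 8 gives
$$\|Hx\|^2\ge c\|Dx\|^2-C\|D^{-1}x\|^2/m,$$
and likewise $\|H'^{-1}\|\le C$. Consider the guess in which $Q$ and $\beta$ are the grid points nearest to $HH'^{-1}$ and $(H'^{-1})^Te_d$, and $S_1$ consists of the true pairs of the first $s$ vertices of $W_1$. Here $e_d$ is the last coordinate vector. For this guess, $S_k$ is $\mathcal F_k$-measurable.

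Write $\hat x_u=HX_u+\eta_u$ and $\hat y_i=H'Y_i+\eta_i'$. Given the positions and $\Phi,\Phi'$, Hoeffding's inequality shows that the errors $\eta_u,\eta'_{\sigma(u)}$ of a vertex $u\in W_{k+1}$ are subgaussian on the scales $m^{-1/2}$ and $n^{-1/2}$. We need three facts, the first two conditional on $\mathcal F_k$ and for $u\in W_{k+1}$.

(a) *Given $X_u$, the true pair passes the screen with probability at least $3/4$.* Indeed,
$$\hat x_u-Q\hat y_{\sigma(u)}=\eta_u-Q\eta'_{\sigma(u)}+O(1/n).$$
In the max-angle design, also $|\beta^T\hat y_{\sigma(u)}|\le T+C\|\eta'_{\sigma(u)}\|+C/n$. It suffices to take $C_2$ large.

(b) *For every fixed $z$, $\mathbb P[\|\hat x_u-z\|\le C_2/\sqrt m]\le Cm^{-\delta_*/2}$.* First, $\mathbb P[\|HX_u-z\|\le t]\le Ct^{\delta_*}$ for all $t>0$. In the random design, this follows from regularity and $\|H^{-1}\|\le C$. In the max-angle design, $\|Hx\|\ge c\|x\|$ whenever $x_d=0$. For each value of the last coordinate, the event thus confines the other coordinates to a ball of radius $Ct$, and we integrate the bounded density of $D^{-1}X_u$.

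Now take $t=C_2/\sqrt m$ and split according to $jt\le\|HX_u-z\|<(j+1)t$. The probability in (b) is at most
$$\sum_{j\ge0}C\big((j+1)t\big)^{\delta_*}e^{-c(j-1)_+^2}\le Cm^{-\delta_*/2}.$$

(c) *Whp at most $Cn_*$ vertices are eligible.* Only the max-angle design needs proof. Condition only on the labels, $Y_{V_0}$ and $B[V_0]$. The values $\beta^T\hat y_i$, for $i\notin V_0$, are i.i.d. Each equals the last coordinate of $Y_i$, which has a bounded density, plus a conditionally subgaussian error of scale $n^{-1/2}$. The splitting argument in (b) bounds the probability of eligibility by $C(m/n+n^{-1/2})$. Chernoff's bound gives (c).

In round $k$ we use (c) only for vertices outside $\sigma(W_{k+1})$, where it is an $\mathcal F_k$-measurable statement. There are at most $m\le n_*$ other vertices.

*Step 4: amplification.* We show by induction that whp, for $k\le K+1$, the set $S_k$ is nonempty and
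$$\#\{\text{true pairs in }S_k\}\ge C_1\theta_k\sqrt{|S_k|}.\tag{1}$$
For $k=1$ this follows from the choice of $s$. Suppose that it holds for some $k\le K$. Condition on $\mathcal F_k$, and write $W=W_{k+1}$ and $\ell=\ell_{k+1}$.

Given $X_u$, Proposition 8 verifies the hypotheses of Proposition 9 for $a=A[U_k,u]$ and $b=B[V_k,\sigma(u)]$. By Proposition 9(ii) and (a), the list of $u\in W$ contains $\sigma(u)$ with probability at least $1/2$. This event depends only on $\omega_u$. So it occurs for at least $2|W|/5$ vertices, except with probability $e^{-c|W|}$.

For $i\ne\sigma(u)$, the vectors $g_i$ and $\hat y_i$ do not depend on $\omega_u$. Given $X_u$, the screen and the score use independent edges at $u$. Let $z_u$ be the number of false entries in the list of $u$, truncated at $m$. By Proposition 9(i), (b) and (c),
$$\mathbb Ez_u\le Cn_*m^{-\delta_*/2}e^{-\theta_k^2}\le C\kappa m\,e^{-\theta_k^2}\le\ell/20.$$
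The last inequality asks that $\kappa\,\theta_1^2\,64^k\exp(-4^{k-1}\theta_1^2)$ be below a small constant. This holds for all $k\ge1$ and $\kappa\ge2$ once $C_3$ is large.

Changing one $\omega_u$ changes $z_u$ by at most $m$, and every other $z_v$ by at most one. By McDiarmid's inequality, except with probability $e^{-c\log^2m}$,
$$\sum_{u\in W}z_u\le|W|\ell/20+m^{3/2}\log m\le|W|\ell/10.$$
Here we used that $|W|$ and $\ell$ are both at least $m/(\log m)^{O(1)}$. Since $\ell<m$, at most $|W|/8$ vertices of $W$ have their lists discarded.

Hence $S_{k+1}$ contains the true pairs of at least $|W|/4\ge mp_{k+1}^2/8$ vertices of $W$. We need no information about the lists of vertices outside $W$, because the cap guarantees
$$|S_{k+1}|\le m\ell=\Big(\frac{mp_{k+1}^2}{8C_1\theta_{k+1}}\Big)^2.$$
This proves (1) for $k+1$. The failure probabilities sum to $o(1)$.

In the last round $\theta_K\ge\log n$. By Proposition 9(i) and a union bound, whp no vertex of $W_{K+1}$ has a false entry in its list. The map recorded for the correct guess therefore agrees with $\sigma$ on at least $cm/\log^2n$ vertices.

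*Step 5: selection and completion.* Apply Proposition 8 to each set $[m]\setminus\{u\}$. It shows that $I-\Pi^{(u)}$ sends the mean of row $u$ of $A$ to a vector of norm at most $C$. Given the positions, $\Pi^{(u)}$ is independent of row $u$ of $\Xi$. By Hoeffding's inequality, it sends that row to a vector of norm at most $C\sqrt{\log m}$, whp for all $u$.

Thus each row of $\widetilde A-\Xi$ has norm at most $C\sqrt{\log m}$. Replacing $\widetilde A$ by $\Xi$ changes every $\nabla_\tau(u,i)$ by at most $C\sqrt{m\log m}$.

Let $J(\tau)=\{v:\tau(v)=\sigma(v)\}$. Apply Proposition 10 with $x=4m\log n$, and take a union bound over the at most $(n+1)^mn^m$ triples $(E,\phi,\tau)$. Whp, simultaneously for all of them,
$$\sum_{u\in E}\nabla_\tau(u,\phi(u))=\sum_{u\in J(\phi)}\ \sum_{v\in J(\tau)\setminus\{u\}}c_{uv}+O\big(m\sqrt{|E|\log n}\big).\tag{2}$$
Take $E=[m]$ and $\phi=\tau$. The correct guess has objective value at least $cm^2/\log^4n$. Hence the map $\tau$ kept by the algorithm satisfies $|J(\tau)|\ge cm/\log^2n$.

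Let $\tau'$ be its first update, and let $E$ be the set on which $\tau'\ne\sigma$. By definition, $\nabla_\tau(u,\sigma(u))\le\nabla_\tau(u,\tau'(u))$. Sum over $u\in E$ and apply (2) to both sides. This gives
$$c|E|m/\log^2n\le Cm\sqrt{|E|\log n},$$
so $|E|\le C\log^5n$. Consequently, for all $u$ and $i$,
$$\nabla_{\tau'}(u,i)=\sum_{v\ne u}\Xi_{uv}B_{i\sigma(v)}+O\big(\sqrt{m\log m}\big).$$

Finally, apply Proposition 10 to singletons, with $\tau=\sigma$ and $x=4\log n$. Whp, for all $u$ and $i$, the last sum is at least $cm$ if $i=\sigma(u)$, and is $O(\sqrt{m\log n})$ otherwise. The second update therefore returns $\sigma$. ∎
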